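\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\makeatletter
\renewcommand{\paragraph}{\@startsection{paragraph}{4}{\z@}{\z@}{-\fontdimen2\font}{\normalfont\bfseries}}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Perm}{\mathrm{Perm}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dglob}{\delta_{\mathrm{glob}}}

\title[A Counting Proof of Uniform Contraction]{A Counting Proof of Uniform Contraction for Projected Power Iterations in Permutation Synchronization}
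\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the uniform contraction theorem of Huroyan and Lerman for the projected power method. There are $n$ unknown permutations of $m$ objects, and each relative permutation is observed with probability $p$ and then corrupted with probability $1-\pi_0$. The theorem states that if $m=o(np\pi_0^2)$, then with high probability one update shrinks the block error of every estimate with error at most $1/2-\epsilon$ by a factor $O(m/(np\pi_0^2))$, up to an additive term $O(e^{-c\min\{m\,np\pi_0^2,\,np\pi_0\}}+\log n/n)$. The original proof relies on operator-norm bounds for sparse random matrices and on concentration for read-$2$ families. Ours uses one scalar tail inequality, proved here in a few lines, and a count of sparse sign vectors. It gives explicit constants and removes the hypothesis $np\ge C_0\log n$.
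\end{abstract}

\maketitle

\section{Introduction}

Consider $n$ lists, each arranging the same $m$ objects in an unknown order, and encode the order of list $i$ by a permutation matrix $P_i$. Comparing two lists yields a possibly wrong value for $P_iP_j^\top$. Permutation synchronization is the task of reconstructing the $P_i$ from such comparisons, which is possible at best up to a common right factor. The projected power method (PPM) does this by voting: every list collects the orders proposed by its neighbors and adopts the permutation that agrees best with them.

We work in the uniform corruption model, where a pair is compared with probability $p$ and a comparison is replaced by a random permutation with probability $1-\pi_0$. PPM uses the same comparisons in every round, so its iterates depend on the noise. Huroyan and Lerman~\cite{HL} overcome this dependence with a contraction bound that holds for all estimates with a fixed majority of correct blocks at once. This note gives an elementary proof of their theorem.

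\paragraph{Previous works}
Pachauri, Kondor, and Singh~\cite{PKS} proposed a spectral method for permutation synchronization. Under uniform corruption, Ling~\cite{Ling} analyzes spectral rounding, and Lerman and Shi~\cite{LS} analyze message passing. Chen and Cand\`es~\cite{CC} study PPM for cyclic alignment. For permutations under additive noise, error recursions are due to Gao and Zhang~\cite{GZ} and to Liu, Yue, and So~\cite{LYS}.

The closest work is \cite[Theorem~4.16]{HL}, whose proof is the only one we know of the result considered here. It separates clean from corrupted measurements and bounds four exceptional sets of blocks. Two of them are handled by Chernoff and Bernstein bounds together with the read-$k$ inequality of Gavinsky, Lovett, Saks, and Srinivasan~\cite{GLSS}. The other two require an $O(\sqrt{np})$ bound on the norm of a sparse random block matrix. That bound rests on the moment-comparison and convex-concentration argument of~\cite{CC} and on a theorem of Lei and Rinaldo~\cite{LR}, and it is the reason for the hypothesis $np\ge C_0\log n$. We use none of these results. We do keep two ideas from~\cite{HL}: splitting the noise into a part at the ground truth and a part caused by the current errors, and bounding the first part entry by entry.

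Our other ingredients are classical. Paying for a union bound over small vertex sets with the logarithm in a Poisson-type tail is the discrepancy step of the Kahn--Szemer\'edi argument~\cite{FKS,FO}; see~\cite{CGJ} for a version based on Bennett-type tails. There it is one step toward a norm bound, whereas here a count of this kind is all that is needed. Union bounds over all starting configurations also appear in the study of two-state majority dynamics by Brito et al.~\cite{BDGHT} and by Fountoulakis, Kang, and Makai~\cite[Lemma~4.1]{FKM}. Finally, we detect a large matrix entry by multiplying with a random sign vector, as in Freivalds' test for matrix products~\cite{Fre}.

\paragraph{Main results}
Let $\delta$ and $\delta^+$ be the optimally aligned fractions of wrong blocks before and after one update. Fix $\epsilon\in(0,1/2)$ and $\beta>0$, and suppose that $m=o(np\pi_0^2)$. Theorem~\ref{th:main} shows that for large $n$, with probability at least $1-2n^{-\beta}$, every estimate with $\delta\le1/2-\epsilon$ satisfies
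\begin{equation}\label{eq:intro}
\delta^+\le\frac{256(\beta+4)}{\epsilon^2}\,\frac{m}{np\pi_0^2}\,\delta
+\exp\Bigl(-\frac{\epsilon^2}{400}\min\{m\,np\pi_0^2,\,np\pi_0\}\Bigr)
+\frac{\beta\log n}{n}.
\end{equation}
This is \cite[Theorem~4.16]{HL} with explicit constants and without the degree condition. It includes the dependence on $\epsilon$ and the extension to nonuniform corruptions noted in~\cite{HL}. The per-block, almost-exact, and exact recovery results of that paper for estimates in this basin follow in a few lines each (Theorem~\ref{th:block} and Corollary~\ref{cor:iterate}).

\paragraph{Signal scales and scope}
In the expected score of a block, the correct entries lead the others by a margin of order $\epsilon np\pi_0$. An update can fail only where the centered score has an entry of that order, and we count such blocks directly. If a fixed sign vector is supported on a fraction $\delta$ of the blocks, it produces $b$ prescribed blocks of this kind with probability at most $(2m\delta^{K})^b$, where $K$ is of order $\epsilon^2np\pi_0^2$. There are at most $\delta^{-3m\delta n}$ such vectors. Comparing exponents gives $b=O(m\delta n/K)$, which is the claimed contraction. We do not revisit the spectral initializer of~\cite{HL}. Its guarantee is a separate theorem and still carries the degree condition.

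\paragraph{Structure of this paper}
Sections~\ref{sec:setting} and~\ref{sec:ppm} recall the model and the iteration. Section~\ref{sec:theory} contains the proofs; the main theorem needs only Sections~\ref{sec:defs}, \ref{sec:lemmas}, and~\ref{sec:contraction}. Appendix~\ref{sec:log} records a by-product: when $\pi_0=O(1/m)$, the factor $m$ in the contraction rate improves to $\log m$.

\section{Mathematical Setting for Permutation Synchronization}\label{sec:setting}

Let $m\ge2$. We write $\Perm(m)$ for the $m\times m$ permutation matrices and $\|\cdot\|_{\max}$ for the largest absolute value of an entry. A matrix $Y\in\mathbb R^{nm\times r}$ is viewed as a stack of $n$ blocks $Y_i\in\mathbb R^{m\times r}$, and $\Perm^n(m)$ is the set of stacks of permutation matrices.

Fix a ground truth $P\in\Perm^n(m)$ and $p,\pi_0\in(0,1]$. The measurement matrix $L\in\mathbb R^{nm\times nm}$ is symmetric and has zero diagonal blocks. Its blocks $L_{ij}$, $i<j$, are independent. Each is zero with probability $1-p$, is set to $P_iP_j^\top$ with probability $p\pi_0$, and is otherwise drawn from a law on $\Perm(m)$ with mean $\one\one^\top/m$. This law may depend on the pair, and the uniform law gives the uniform corruption model. Thus $L_{ij}$ is a permutation matrix with probability $p$ and is zero otherwise, and
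\begin{equation}\label{eq:mean}
\EE L_{ij}=p\pi_0P_iP_j^\top+\frac{p(1-\pi_0)}{m}\one\one^\top\qquad(i\ne j).
\end{equation}

\section{Projected Power Method}\label{sec:ppm}

For $A\in\mathbb R^{m\times m}$, let $\Proj(A)$ be a maximizer of $\langle R,A\rangle=\operatorname{tr}(R^\top A)$ over $R\in\Perm(m)$, with ties broken in any way. One PPM update sends $Q\in\Perm^n(m)$ to the stack $Q^+$ with blocks
\[
Q_i^+:=\Proj\bigl((LQ)_i\bigr),\qquad i\in[n].
\]
For $H\in\Perm(m)$ we have $\langle RH,AH\rangle=\langle R,A\rangle$. Hence, whatever the tie-breaking rule,
\begin{equation}\label{eq:align}
P_i\text{ is the unique maximizer for }(LQH)_i\quad\Longrightarrow\quad Q_i^+H=P_i.
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

After fixing notation and proving three lemmas, we treat an estimate independent of $L$, then all estimates in the basin at once, and finally whole trajectories.

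\subsection{Definitions and Assumptions}\label{sec:defs}

Fix $\epsilon\in(0,1/2)$ and set
\[
W:=L-\EE L,\qquad \tau:=\frac{\epsilon np\pi_0}{4},\qquad
K:=\frac{\epsilon^2np\pi_0^2}{64},\qquad
\kappa:=\pi_0+\frac{1-\pi_0}{m},\qquad q:=2m^2\,2^{-K/\kappa}.
\]
By~\eqref{eq:mean}, every entry of $L$ is a Bernoulli variable with mean at most $p\kappa$.

\begin{definition}[Block error]
For $Q\in\Perm^n(m)$, let $\delta(P,Q)$ be the fraction of indices $i$ with $Q_i\ne P_i$, and let $\dglob(P,Q):=\min_{H\in\Perm(m)}\delta(P,QH)$.
\end{definition}

\begin{definition}[Exceptional blocks]
For $Y\in\mathbb R^{nm\times r}$, let
\[
\Bad(Y):=\{i\in[n]:\|(WY)_i\|_{\max}\ge\tau\}.
\]
\end{definition}

\begin{assumption}[Signal strength]\label{ass:signal}
We have $K\ge8$. Note that this forces $n\ge2/\epsilon$.
\end{assumption}

In asymptotic statements, $m$, $p$, and $\pi_0$ may depend on $n$. Put $\Lambda:=\min\{m\,np\pi_0^2,\,np\pi_0\}$. Since $\kappa\le2\max\{\pi_0,1/m\}$, we have $K/\kappa\ge\epsilon^2\Lambda/128$, so $q\le2m^2e^{-\epsilon^2\Lambda/200}$. Therefore
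\begin{equation}\label{eq:q}
\log m=o(\Lambda)\quad\Longrightarrow\quad 8q\le e^{-\epsilon^2\Lambda/400}\ \text{ for all large }n.
\end{equation}
Because $m\ge2$ and $\Lambda\ge np\pi_0^2$, the scaling $m=o(np\pi_0^2)$ implies both $K\to\infty$ and $\log m=o(\Lambda)$.

\subsection{Supporting Lemmas}\label{sec:lemmas}

Lemma~\ref{lem:margin} is deterministic. Lemma~\ref{lem:bennett} is a weak form of Bennett's inequality~\cite{Ben}, and we include its standard proof. Lemma~\ref{lem:fixed} is derived from it and is the only probability estimate used afterwards.

\begin{lemma}[Projection margin]\label{lem:margin}
Let $n\ge2/\epsilon$, and let $Q\in\Perm^n(m)$ satisfy $\delta(P,Q)\le1/2-\epsilon$. If $\|(WQ)_i\|_{\max}<3\tau$, then $P_i$ is the unique maximizer for $(LQ)_i$.
\end{lemma}

\begin{proof}
By~\eqref{eq:mean}, for some scalar $a$,
\[
(LQ)_i=p\pi_0\sum_{j\ne i}P_iP_j^\top Q_j+a\one\one^\top+(WQ)_i.
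\]
The sum consists of $n-1$ permutation matrices, of which at most $t:=n\delta(P,Q)$ differ from $P_i$. Its entries are therefore at least $n-1-t$ on the support of $P_i$ and at most $t$ elsewhere. Since $p\pi_0(n-1-2t)\ge p\pi_0(2\epsilon n-1)\ge6\tau$, each of the $m$ entries of $(LQ)_i$ on the support of $P_i$ strictly exceeds every entry off that support.
\end{proof}

\begin{lemma}[Bennett]\label{lem:bennett}
Let $u,V>0$, and let $X_1,\dots,X_N$ be independent with $|X_k|\le1$ and $\sum_k\EE X_k^2\le V$. Then
\[
\Prob\Bigl(\sum_k(X_k-\EE X_k)\ge u\Bigr)\le(1+u/V)^{-u/2}.
\]
\end{lemma}

\begin{proof}
For $\lambda>0$ and $|x|\le1$, the exponential series gives $e^{\lambda x}\le1+\lambda x+\frac\lambda2(e^\lambda-1)x^2$. Hence $\EE e^{\lambda X_k}\le\exp\bigl(\lambda\EE X_k+\frac\lambda2(e^\lambda-1)\EE X_k^2\bigr)$. By Markov's inequality, the probability is at most $\exp\bigl(-\lambda u+\frac\lambda2(e^\lambda-1)V\bigr)$. Take $e^\lambda=1+u/V$.
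\end{proof}

\begin{lemma}[Exceptional blocks of a fixed matrix]\label{lem:fixed}
Let $t\ge1$, and let $Y\in[-1,1]^{nm\times r}$ be deterministic with at most $t$ nonzero blocks. Suppose that every entry of every $L_{ij}Y_j$ has second moment at most $ps$, where $s\ge\pi_0$. Set $\rho:=2mr(1+n/t)^{-K/s}$. Then, for every nonempty $B\subseteq[n]$ and every real $b>0$,
\[
\Prob\bigl(B\subseteq\Bad(Y)\bigr)\le\rho^{|B|},\qquad
\Prob\bigl(|\Bad(Y)|\ge b\bigr)\le(en\rho/b)^b.
\]
\end{lemma}

The choice $s=1$ is always allowed, because $L_{ij}$ vanishes with probability $1-p$ and otherwise permutes the rows of $Y_j$. If $Y\in\Perm^n(m)$, then each entry of $L_{ij}Y_j$ is an entry of $L_{ij}$, so we may take $s=\kappa$ and $t=n$, which gives $\rho=q$.

\begin{proof}
If $B\subseteq\Bad(Y)$, then for each $i\in B$ there are a position $(k_i,\ell_i)$ and a sign $\sigma_i$ with $\sigma_i((WY)_i)_{k_i\ell_i}\ge\tau$. Fix one of the $(2mr)^{|B|}$ choices of positions and signs. Let $Z_{ij}:=\sigma_i(L_{ij}Y_j)_{k_i\ell_i}$ for $i\in B$, and $Z_{ij}:=0$ for $i\notin B$. The variables
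\[
X_{ij}:=\tfrac12(Z_{ij}+Z_{ji}),\qquad i<j,
\]
lie in $[-1,1]$ and are independent, since $X_{ij}$ is a function of $L_{ij}$. Moreover,
\[
\sum_{i<j}(X_{ij}-\EE X_{ij})=\frac12\sum_{i\in B}\sigma_i((WY)_i)_{k_i\ell_i},
\qquad
\sum_{i<j}\EE X_{ij}^2\le\frac12\sum_{i\ne j}\EE Z_{ij}^2\le\frac{|B|\,tps}{2}.
\]
Apply Lemma~\ref{lem:bennett} with $u=|B|\tau/2$, and write $\alpha:=\epsilon\pi_0/(4s)\le1$. The $|B|$ chosen inequalities all hold with probability at most
\[
\Bigl(1+\frac{\tau}{tps}\Bigr)^{-|B|\tau/4}
=\Bigl(1+\alpha\frac nt\Bigr)^{-|B|\tau/4}
\le\Bigl(1+\frac nt\Bigr)^{-|B|K/s},
\]
where we used Bernoulli's inequality $1+\alpha x\ge(1+x)^\alpha$ and $\alpha\tau/4=K/s$. Summing over the choices proves the first bound.

The second bound is trivial if $b<en\rho$. Otherwise, sum the first over all sets of size $k=\lceil b\rceil$ to get $\binom nk\rho^k\le(en\rho/k)^k\le(en\rho/b)^b$.
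\end{proof}

\subsection{One-Step Recovery from an Independent Estimate}

The lemmas immediately give the following bound. In view of~\eqref{eq:q}, it contains \cite[Theorem~4.13]{HL}.

\begin{theorem}[Per-block recovery]\label{th:block}
Let $n\ge2/\epsilon$, and let $Q\in\Perm^n(m)$ be independent of $L$ with $\delta(P,Q)\le1/2-\epsilon$. Then $\Prob(Q_i^+\ne P_i)\le q$ for every $i\in[n]$.
\end{theorem}

\begin{proof}
Condition on $Q$. By Lemma~\ref{lem:margin}, $Q_i^+\ne P_i$ implies $i\in\Bad(Q)$. By Lemma~\ref{lem:fixed} with $B=\{i\}$, this has probability at most $q$.
\end{proof}

\subsection{Basin-Uniform Contraction}\label{sec:contraction}

We now allow the estimate to depend on the measurements in any way.

\begin{theorem}[Uniform contraction]\label{th:main}
Let $\beta>0$, and suppose that Assumption~\ref{ass:signal} holds. With probability at least $1-2n^{-\beta}$, every $Q\in\Perm^n(m)$ with $\dglob(P,Q)\le1/2-\epsilon$ satisfies
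\[
\dglob(P,Q^+)\le\gamma_n\,\dglob(P,Q)+\xi_n,
\qquad\text{where}\qquad
\gamma_n:=\frac{4(\beta+4)m}{K},\quad \xi_n:=8q+\frac{\beta\log n}{n}.
\]
In particular, if $m=o(np\pi_0^2)$, then for all large $n$, with probability at least $1-2n^{-\beta}$, inequality~\eqref{eq:intro} holds for all these $Q$.
\end{theorem}

\begin{proof}
The first two steps are deterministic statements about a given $L$. They reduce the theorem to two events that do not involve $Q$, and the last two steps bound the probabilities that these events fail.

\smallskip
\noindent\textbf{Step 1: Decomposition.}
Given $Q$, choose $H$ attaining $\dglob(P,Q)$ and put $E:=(QH-P)/2$. This matrix has $t:=n\dglob(P,Q)\le n/2$ nonzero blocks. Since $WQH=WP+2WE$, every $i\notin\Bad(P)\cup\Bad(E)$ has $\|(WQH)_i\|_{\max}<3\tau$. For such $i$, Lemma~\ref{lem:margin} and~\eqref{eq:align} give $Q_i^+H=P_i$. Thus
\begin{equation}\label{eq:split}
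n\dglob(P,Q^+)\le|\Bad(P)|+|\Bad(E)|.
\end{equation}

\smallskip
\noindent\textbf{Step 2: Reduction to sign vectors.}
Let $\mathcal Y_t$ be the set of vectors in $\{-1,0,1\}^{nm}$ with at most $t$ nonzero blocks. Take $v$ uniformly from $\{-1,1\}^m$. Each block of $Ev$ is half the difference of two sign vectors, so $Ev\in\mathcal Y_t$.

Suppose that $i\in\Bad(E)$, say $|((WE)_i)_{k\ell}|\ge\tau$. Flipping $v_\ell$ changes the $k$th coordinate of $(WE)_iv$ by at least $2\tau$. Hence this coordinate has absolute value at least $\tau$ for at least one of the two values of $v_\ell$, and $i\in\Bad(Ev)$ for at least half of all $v$. Averaging over $v$ gives
\begin{equation}\label{eq:signs}
|\Bad(E)|\le2\max_{y\in\mathcal Y_t}|\Bad(y)|.
\end{equation}

\smallskip
\noindent\textbf{Step 3: Counting sign vectors.}
We claim that, with probability at least $1-n^{-\beta}$,
\begin{equation}\label{eq:count}
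|\Bad(y)|\le\gamma_nt/2\qquad\text{for all integers }0\le t\le n/2\text{ and all }y\in\mathcal Y_t.
\end{equation}
The case $t=0$ holds because $\Bad(0)=\varnothing$. Fix $t\ge1$, and put $\delta:=t/n\le1/2$ and $b:=\gamma_nt/2=2(\beta+4)mt/K$. For $y\in\mathcal Y_t$, Lemma~\ref{lem:fixed} applies with $r=s=1$, so that $\rho\le2m\delta^K$. Since $K\ge8$, we have $K\le2^{K/2-1}\le\delta^{1-K/2}$. Therefore
\[
\frac{en\rho}{b}\le\frac{e}{\beta+4}K\delta^{K-1}\le\delta^{K/2},
\qquad\text{and so}\qquad
\Prob\bigl(|\Bad(y)|\ge b\bigr)\le\delta^{Kb/2}=\delta^{(\beta+4)mt}.
\]
On the other hand, $e\,3^m\le2^{3m-1}$ for $m\ge2$, so
\[
|\mathcal Y_t|\le\binom nt3^{mt}\le\Bigl(\frac{e\,3^m}{\delta}\Bigr)^t\le\delta^{-3mt}.
\]
Hence~\eqref{eq:count} fails for this $t$ with probability at most $\delta^{(\beta+1)mt}$. This is at most $n^{-\beta-1}$, because $\delta^t\le(t/n)2^{1-t}\le1/n$. Summing over $t$ proves the claim.

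\smallskip
\noindent\textbf{Step 4: The additive term.}
Apply Lemma~\ref{lem:fixed} to $Y=P$, with $\rho=q$ and $b=n\xi_n=8nq+\beta\log n$. As $e^2\le8$,
\[
\Prob\bigl(|\Bad(P)|\ge n\xi_n\bigr)\le(e/8)^{b}\le e^{-b}\le n^{-\beta}.
\]

\smallskip
\noindent\textbf{Conclusion.}
With probability at least $1-2n^{-\beta}$, both~\eqref{eq:count} and $|\Bad(P)|\le n\xi_n$ hold. Then~\eqref{eq:split} and~\eqref{eq:signs} give $n\dglob(P,Q^+)\le\gamma_nt+n\xi_n$ for every $Q$ in the basin. If $m=o(np\pi_0^2)$, then Assumption~\ref{ass:signal} holds for large $n$, and~\eqref{eq:q} turns this bound into~\eqref{eq:intro}.
\end{proof}

\subsection{Almost-Exact and Finite-Step Exact Recovery}

Let $Q^{(k+1)}:=(Q^{(k)})^+$ and $\delta_k:=\dglob(P,Q^{(k)})$. The theorem can be iterated as in \cite[Theorem~4.18 and Corollary~4.19]{HL}, now with no degree condition.

\begin{corollary}[Recovery along trajectories]\label{cor:iterate}
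Fix $\beta>0$, suppose that $m=o(np\pi_0^2)$, and let $n$ be large. With probability at least $1-2n^{-\beta}$, every trajectory with $\delta_0\le1/2-\epsilon$ satisfies
\[
\delta_k\le\gamma_n^k\delta_0+\frac{1-\gamma_n^k}{1-\gamma_n}\,\xi_n\quad(k\ge0),
\qquad\text{and hence}\qquad\sup_{k\ge1}\delta_k=o(1).
\]
With probability at least $1-n^{-\beta}-ne^{-\epsilon^2\Lambda/400}$, every such trajectory satisfies $\delta_k\le\gamma_n^k\delta_0$ for all $k$, so that $\delta_k=0$ once $\gamma_n^k\delta_0<1/n$.
\end{corollary}

\begin{proof}
Since $\gamma_n,\xi_n\to0$, eventually $\gamma_n(1/2-\epsilon)+\xi_n\le1/2-\epsilon$. The iterates then stay in the basin, and the first claim follows from Theorem~\ref{th:main} by induction. For the second, Lemma~\ref{lem:fixed} and~\eqref{eq:q} give $\Prob(\Bad(P)\ne\varnothing)\le nq\le ne^{-\epsilon^2\Lambda/400}$. When $\Bad(P)$ is empty and~\eqref{eq:count} holds, \eqref{eq:split} and~\eqref{eq:signs} give $\delta_{k+1}\le\gamma_n\delta_k$. Finally, $n\delta_k$ is an integer.
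\end{proof}

\appendix

\section{Heavy Corruption: Logarithmic Dependence on the Number of Objects}\label{sec:log}

Huroyan and Lerman ask whether the factor $m$ in their initialization and contraction bounds can be lowered to $\log m$ \cite[Section~1]{HL}. Omitting Step~2 above shows that it can for contraction when $\pi_0=O(1/m)$. We do not settle the question for larger $\pi_0$ or for the initializer.

\begin{proposition}
Suppose that $K/\kappa\ge8m$, in place of Assumption~\ref{ass:signal}. Then the first assertion of Theorem~\ref{th:main} holds with $\gamma_n$ replaced by
\[
\gamma_n':=\frac{2(\beta+4)(1+m\pi_0)\log_2m}{K}.
\]
\end{proposition}

\begin{proof}
Put $K':=K/\kappa$ and $h:=m\log_2m\ge m$. Since $16\le K'\le\epsilon^2n/64$, we have $n\ge2/\epsilon$, so Steps~1 and~4 are unchanged. We bound $|\Bad(E)|$ by a union bound over the matrices $E$ themselves.

Fix $1\le t\le n/2$, and put $\delta:=t/n$ and $b:=2(\beta+4)ht/K'$. Then $b\le\gamma_n't$, because $\kappa m\le1+m\pi_0$. The number of possible $E$ with $t$ nonzero blocks is at most $\binom nt m^{mt}\le(e\,2^h/\delta)^t\le\delta^{-3ht}$.

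For a fixed $E$, each entry of $L_{ij}E_j$ is half the difference of two entries of $L_{ij}$, so its second moment is at most $p\kappa$. Lemma~\ref{lem:fixed} with $r=m$ and $s=\kappa$ has $\rho\le2m^2\delta^{K'}$. As $mK'\le(K')^2/8\le2^{K'/2-1}$ for $K'\ge16$, we obtain
\[
\frac{en\rho}{b}\le mK'\delta^{K'-1}\le\delta^{K'/2},
\qquad
\Prob\bigl(|\Bad(E)|\ge b\bigr)\le\delta^{(\beta+4)ht}.
\]
The failure probability for this $t$ is thus at most $\delta^{(\beta+1)ht}\le n^{-\beta-1}$. Sum over $t$ and use~\eqref{eq:split}.
\end{proof}

\section*{Statement on the use of AI tools}

This note, including its proofs, was written by an AI system.

\end{document}
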